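# Asymptotic normality of the integrated square error for all local weights: a characterization among stationary ergodic martingale errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated square error $I_n$ of linear estimators in fixed design regression with martingale difference errors. Let the errors be stationary and ergodic with finite variance. We prove that $I_n-EI_n$, normed as for independent errors, is asymptotically standard normal for all local weights and all bounded regression functions if and only if the errors have a finite fourth moment and their squares have a bounded spectral density. When the diagonal part of $I_n$ is included in the centering, the limit holds for all estimators satisfying spectral and negligibility conditions if and only if a matrix of fourth cumulants is compact on $\ell^2$. This second criterion does not require a finite fourth moment. Sufficiency in both cases comes from a self-normalized limit theorem for martingale difference arrays, proved under conditions of uniform integrability and of convergence of the conditional variances given the remote past.

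*2020 Mathematics Subject Classification.* Primary 60F05; Secondary 60G42, 62G08.

*Keywords.* Integrated square error; martingale differences; quadratic forms; spectral density; self-normalization.

## 1. Introduction

Suppose that we observe
$$Y_{n,i}=f(x_{n,i})+\varepsilon_{n,i},\qquad i=1,\dots,n,\tag{1.1}$$
at nonrandom points of $[0,1]$, with centered errors. The function $f\in L^2[0,1]$ is estimated by
$$\hat f_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_{n,i},\tag{1.2}$$
where the weights $W_{n,i}\in L^2[0,1]$ are nonrandom. The integrated square error (ISE) is
$$I_n=\int_0^1(\hat f_n(x)-f(x))^2dx.$$

Hall [10] proved central limit theorems for the ISE of kernel estimators. Ioannides [12] treated the estimator (1.2) for independent identically distributed errors with four moments, and Wu, You and Zhou [19] treated moving average errors. Miao, Ye and Zhang [16, Theorem 2.2] considered martingale differences with nonrandom conditional variances and bounded conditional moments of some order $p>2$.

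Since $I_n$ is a quadratic polynomial in the errors, limit theorems for quadratic forms are also relevant. For independent variables, see de Jong [6]. Giraitis, Taniguchi and Taqqu [8] gave sufficient conditions for stationary ergodic martingale differences, which restrict the matrix beyond the usual spectral norm condition. Wu and Shao [18] and Liu and Wu [14] treated Toeplitz forms under conditions on physical dependence coefficients, and Lee and Subba Rao [13] worked under strong mixing. Benhenni, Girard and Louhichi [2] obtained normal limits in bandwidth selection for kernel estimators with stationary martingale difference errors. To our knowledge, the conditions on the dependence in these works are sufficient conditions only.

Here we determine exactly which stationary ergodic martingale differences give the classical limit for all local weights (Theorem 2.2). We answer the same question for a wider class of weights after the diagonal part of $I_n$ is removed (Theorem 2.3). Both results use a theorem for nonstationary arrays with random conditional variances (Theorem 2.4). That theorem also yields a corrected and extended form of the result of [16], whose assumptions on the weights cannot hold simultaneously (Corollary 2.5 and Remark 2.6).

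The results are stated in Section 2 and proved in Section 3. We usually drop the index $n$, and $C$ denotes constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ for the operator and Frobenius norms.

## 2. Main results

Let $b_n=E\hat f_n-f$ and $\sigma_i^2=E\varepsilon_i^2$, and put
$$k_{i,j}=\int_0^1W_iW_j\,dx,\quad d_i=\int_0^1W_ib_n\,dx,\quad u_n=\sum_{j<i}k_{i,j}^2,\quad t_n^2=u_n+\sum_id_i^2.$$
We use a nonrandom norming $s_n$, its random counterpart $S_n$, and a random centering $\mu_n$ with $E\mu_n=EI_n$:
$$s_n^2=4\sum_{j<i}k_{i,j}^2\sigma_i^2\sigma_j^2+4\sum_id_i^2\sigma_i^2,\qquad S_n^2=4\sum_{j<i}k_{i,j}^2\varepsilon_i^2\varepsilon_j^2+4\sum_id_i^2\varepsilon_i^2,$$
$$\mu_n=\int_0^1b_n^2\,dx+\sum_ik_{i,i}\varepsilon_i^2.$$
Let $\lambda_n$ be the operator norm of the matrix $(k_{i,j})$ with its diagonal set to zero, and let
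$$\Delta_n=\frac1{u_n}\Big(\lambda_n^2+\sum_{i=2}^n\max_{j<i}k_{i,j}^2\Big).$$

The following assumptions will be used.

**(S)** The errors come from a strictly stationary sequence $(\varepsilon_i)_{i\in\mathbb Z}$ of martingale differences with respect to $\mathcal F_i=\sigma(\varepsilon_j,\ j\le i)$, and $0<\sigma^2=E\varepsilon_0^2<\infty$.

**(A)** For each $n$, the errors are martingale differences with respect to a filtration $(\mathcal F_i)_{-\infty<i\le n}$, which may depend on $n$. With $\mathcal G=\bigcap_i\mathcal F_i$ and $v_i=E(\varepsilon_i^2|\mathcal G)$, the following hold.

1. The family of all $\varepsilon_{n,i}^2$ is uniformly integrable.
2. $\sup_{n,i}E|E(\varepsilon_i^2|\mathcal F_{i-L})-v_i|\to0$ as $L\to\infty$.
3. The family of all $\varepsilon_i^2(\sum_{1\le j<i}a_j\varepsilon_j)^2$, with $a$ nonrandom and $\|a\|\le1$, is uniformly integrable.

We refer to these as (A1)–(A3).

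**(B)** The estimator is called *admissible* if $u_n>0$ for large $n$, $\Delta_n\to0$ and $\max_id_i^2=o(t_n^2)$. It is called *regular* if in addition $\sum_ik_{i,i}^2=o(u_n)$. Both notions refer to the design, the weights and $f$ together.

**(C)** The weights are called *local* if $x_i=i/n$ and, for some $h=h_n$ with $h\to0$ and $nh\to\infty$,
$$|W_i(x)|\le\frac C{nh}\,\mathbf 1(|x-x_i|\le Ch),\qquad\int_0^1\Big(\sum_iW_i-1\Big)^2dx\to0.$$

**Remark 2.1.** Local weights and a bounded $f$ give a regular estimator. Indeed, $|k_{i,j}|\le C/(n^2h)$, and $k_{i,j}=0$ unless $|i-j|\le Cnh$. Also $\sum_{i\ne j}k_{i,j}\to1$. Hence $\lambda_n\le C/n$ and, by the Cauchy–Schwarz inequality, $u_n\asymp1/(n^2h)$. Finally $|d_i|\le C/n$. All the ratios in (B) are therefore $O(h+1/(nh))$.

Our first theorem concerns the classical centering and norming.

**Theorem 2.2.** *Assume (S), and let the errors be ergodic. The following are equivalent.*

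*(a) For every regular estimator,*
$$\frac{I_n-EI_n}{s_n}\xrightarrow{d}N(0,1).\tag{2.1}$$

*(b) Relation (2.1) holds for $f=0$ and all nonnegative local weights.*

*(c) $E\varepsilon_0^4<\infty$, and the sequence $(\varepsilon_i^2)$ has a bounded spectral density.*

With the centering $\mu_n$, neither a fourth moment nor short memory of the squares is needed.

**Theorem 2.3.** *Assume (S), and let the errors be ergodic. The following are equivalent.*

*(a) For every admissible estimator,*
$$\frac{I_n-\mu_n}{s_n}\xrightarrow{d}N(0,1).\tag{2.2}$$

*(b) $E\varepsilon_0^2\varepsilon_{-j}^2<\infty$ for all $j\ge1$, and the matrix*
$$\Gamma=\big(E\varepsilon_0^2\varepsilon_{-j}\varepsilon_{-l}-\sigma^4\mathbf 1(j=l)\big)_{j,l\ge1}$$
*defines a compact operator on $\ell^2$.*

*If $E\varepsilon_0^4<\infty$, both are equivalent to $\operatorname{Cov}(\varepsilon_0^2,\varepsilon_j^2)\to0$ as $j\to\infty$.*

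The next theorem does not assume stationarity.

**Theorem 2.4.** *Assume (A), and let the estimator be admissible.*

*(a) If $\lim_{\delta\downarrow0}\limsup_n\mathbb P(S_n\le\delta t_n)=0$, then*
$$\frac{I_n-\mu_n}{S_n}\xrightarrow{d}N(0,1).\tag{2.3}$$

*(b) If the $v_i$ are nonrandom and $t_n=O(s_n)$, then (2.2) holds.*

*Moreover, (A) and the condition in (a) hold for every sequence satisfying (S), ergodic or not, with $E\varepsilon_0^4<\infty$ and $\mathbb P(\varepsilon_0=0)=0$.*

**Corollary 2.5.** *Let the errors be a martingale difference array with $E(\varepsilon_i^2|\mathcal F_{i-1})=\sigma_i^2$ a.s. and with uniformly integrable squares. Let the estimator be admissible, with $t_n=O(s_n)$. Then (2.2) holds. If also $\sup_{n,i}E|\varepsilon_i|^p<\infty$ and $\sum_ik_{i,i}^{p/2}=o(s_n^{p/2})$ for some $2<p\le4$, then (2.1) holds.*

**Remark 2.6.** Conditions D(i) and D(ii) of [16] give $\sum_ik_{i,i}\le C/(nh)$. Since $k_{i,j}^2\le k_{i,i}k_{j,j}$, it follows that $u_nn^2h^3\le Ch\to0$. Condition D(vi) of that paper requires $u_nn^2h^3\to\infty$, so no weights satisfy all its assumptions.

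Corollary 2.5 covers the errors of [16], with unconditional moments in place of conditional ones, and it needs no smoothness of $f$. Its conclusion (2.1) reduces to the one stated in [16] when their condition D(v) holds and $\sum_id_i^2=o(u_n)$.

For local weights, bounded $f$ and $\inf_{n,i}\sigma_i>0$, the condition on $\sum_ik_{i,i}^{p/2}$ follows from $n^{2-4/p}h\to\infty$. For $p<4$ the exponent $2-4/p$ cannot be increased. To see this, take $f=0$, local weights with $k_{i,i}=(n^2h)^{-1}$ (such weights occur in (3.12)), and symmetric i.i.d. errors with $\mathbb P(|\varepsilon_1|>x)\sim x^{-\alpha}$, where $p<\alpha<4$. By the stable limit theorem, $(\mu_n-EI_n)/s_n$ has exact order $(n^{2-4/\alpha}h)^{-1/2}$ in probability. As (2.2) holds, (2.1) fails when $n^{2-4/\alpha}h\to0$.

**Remark 2.7.** The two characterizations describe different classes. Let $\varepsilon_i=e^{\zeta_i}g_i$, where the $g_i$ are i.i.d. with mean zero and variance one, and $\zeta$ is an independent stationary Gaussian sequence with covariances $0\le r(j)\to0$. Then $\Gamma$ is diagonal with entries $C(e^{4r(j)}-1)$, so (2.2) holds for every admissible estimator. On the other hand, (2.1) holds for every regular estimator exactly when $Eg_0^4<\infty$ and $\sum_jr(j)<\infty$. Necessity in both theorems refers to a whole class of estimators. A particular estimator may need less, as Corollary 2.5 shows.

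**Remark 2.8.** The random part of $\mu_n$ can be estimated. Assume (A), let the estimator be regular and $f$ bounded, and suppose that
$$\sum_{i\ge3}k_{i,i}|f(x_i)-f(x_{i-1})|\,|f(x_i)-f(x_{i-2})|=o(t_n).$$
Then
$$\sum_{i\ge3}k_{i,i}(Y_i-Y_{i-1})(Y_i-Y_{i-2})=\sum_ik_{i,i}\varepsilon_i^2+o_{\mathbb P}(t_n).$$
Indeed, the difference of the two sums consists of a nonrandom term bounded by the preceding display, two boundary terms with mean $o(t_n)$, and seven martingales with variance $O(\sum_ik_{i,i}^2)$.

## 3. Proofs of main results

Expanding the square in $I_n$ gives
$$I_n-\mu_n=2\sum_i\varepsilon_i\Big(d_i+\sum_{j<i}k_{i,j}\varepsilon_j\Big),\qquad\mu_n-EI_n=\sum_ik_{i,i}(\varepsilon_i^2-\sigma_i^2).\tag{3.1}$$
We shall show that the quadratic variation of the first sum is asymptotically $\mathcal G$-measurable. The use of the remote past in regression limit theorems goes back at least to Hannan [11]. Norming a martingale by a variable known at the initial time is an idea of Eagleson [7].

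**Proposition 3.1** (McLeish [15, Theorem 2.3]). *If a martingale difference array satisfies $E\max_iX_{n,i}^2\to0$ and $\sum_iX_{n,i}^2\xrightarrow{\mathbb P}1$, then $\sum_iX_{n,i}\xrightarrow{d}N(0,1)$.*

For martingale differences $X_j$, Burkholder's inequality gives
$$\Big\|\sum_jX_j\Big\|_q^2\le C_q\sum_j\|X_j\|_q^2\quad(q\ge2),\qquad E\Big|\sum_jX_j\Big|^q\le C_q\sum_jE|X_j|^q\quad(1<q\le2).\tag{3.2}$$
For independent symmetric signs $\theta_i$ and a real vector $z$, the Paley–Zygmund inequality gives
$$\mathbb P\Big(\Big|\sum_i\theta_iz_i\Big|\ge\tfrac12\|z\|\Big)\ge\tfrac3{16}.\tag{3.3}$$

**Lemma 3.2.** *Let $2\le p\le4$, and let the errors be martingale differences with $\{|\varepsilon_{n,i}|^p\}$ uniformly integrable. Then $\{|\sum_ja_j\varepsilon_j|^p:\|a\|\le1\}$ is uniformly integrable. If also the variables $E(\varepsilon_i^2|\mathcal F_{i-1})$ are bounded in $L^{p/(p-2)}$, read as $L^\infty$ when $p=2$, then (A3) holds. For $p=4$ this additional condition is automatic.*

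*Proof.* For $M>0$ put
$$\varepsilon_j'=\varepsilon_j\mathbf 1(|\varepsilon_j|\le M)-E\big(\varepsilon_j\mathbf 1(|\varepsilon_j|\le M)\,|\,\mathcal F_{j-1}\big),\qquad\varepsilon_j''=\varepsilon_j-\varepsilon_j'.\tag{3.4}$$
Both are martingale differences, $|\varepsilon_j'|\le2M$, and $\sup_{n,j}\|\varepsilon_j''\|_p\to0$ as $M\to\infty$. By (3.2), the sums $\sum a_j\varepsilon_j'$ are bounded in $L^{2p}$ for fixed $M$, and the sums $\sum a_j\varepsilon_j''$ are uniformly small in $L^p$ for large $M$. This proves the first claim.

For $\xi=\sum_{j<i}a_j\varepsilon_j$ we have $\varepsilon_i^2\xi^2\le R\varepsilon_i^2+\varepsilon_i^2(\xi^2-R)_+$. By conditioning and Hölder's inequality, the last term has mean at most $C\|(\xi^2-R)_+\|_{p/2}$. This tends to zero uniformly as $R\to\infty$, which gives (A3). The statement about $p=4$ is Jensen's inequality. □

The next lemma is a case of Macaev's theorem on triangular truncation (see [9]). We include the short proof.

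**Lemma 3.3.** *If $A$ is real and strictly lower triangular and $H=A+A^\top$, then $\|A^\top A\|_F\le4\|H\|_{op}\|H\|_F$.*

*Proof.* Let $N=A-A^\top$, and let $\|\cdot\|_{S_4}$ be the Schatten 4-norm. We have $\operatorname{tr}(H+N)^4=16\operatorname{tr}A^4=0$. The terms of odd degree in $N$ have trace zero, so
$$\operatorname{tr}N^4=-\operatorname{tr}H^4-4\operatorname{tr}(H^2N^2)-2\operatorname{tr}(HNHN).$$
Hölder's inequality gives $\|N\|_{S_4}^4\le6\|H\|_{S_4}^2\|N\|_{S_4}^2$. Hence $\|A\|_{S_4}\le\frac12(1+\sqrt6)\|H\|_{S_4}\le2\|H\|_{S_4}$. Finally, $\|A^\top A\|_F=\|A\|_{S_4}^2$ and $\|H\|_{S_4}^2\le\|H\|_{op}\|H\|_F$. □

The following is a weighted version of Andrews' law of large numbers for mixingales [1].

**Lemma 3.4.** *Assume (A1) and (A2). Let $w_i\ge0$ be nonrandom, with $\sum_iw_i\le1$ and $\max_iw_i\to0$. Let $g_i$ be random variables with $|g_i|\le R$. Suppose that for each fixed $L\ge1$ there are $\mathcal F_{i-L}$-measurable $g_i^L$ with $|g_i^L|\le R$ and $\sum_iw_iE|g_i-g_i^L|\to0$. Then $\sum_iw_i(\varepsilon_i^2-v_i)g_i\to0$ in $L^1$.*

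*Proof.* Given $\beta>0$, choose $T$ and $L$ so that the variables $Z_i=\varepsilon_i^2\wedge T-E(\varepsilon_i^2\wedge T|\mathcal F_{i-L})$ satisfy $E|\varepsilon_i^2-v_i-Z_i|\le\beta$ for all $n,i$. The variables $Z_ig_i^L$ are bounded by $RT$, and two of them are orthogonal when their indices differ by at least $L$. Therefore
$$E\Big|\sum_iw_i(\varepsilon_i^2-v_i)g_i\Big|\le R\beta+T\sum_iw_iE|g_i-g_i^L|+RT\big(2L\max_iw_i\big)^{1/2}.\tag{3.5}$$
Let $n\to\infty$ and then $\beta\to0$. □

For an admissible estimator, define $c_i=d_i/t_n$ and $A_{ij}=\mathbf 1(j<i)k_{i,j}/t_n$. Put
$$U_i=c_i+\sum_jA_{ij}\varepsilon_j,\qquad V_i=c_i^2+\sum_jA_{ij}^2\varepsilon_j^2,$$
$$Q_n=\sum_i\varepsilon_i^2U_i^2,\qquad\tilde Q_n=\sum_i\varepsilon_i^2V_i=\frac{S_n^2}{4t_n^2}.$$
By (3.1), $I_n-\mu_n=2t_n\sum_i\varepsilon_iU_i$.

Let $r_i=c_i^2+\sum_jA_{ij}^2$ and $\rho_j=\sum_iA_{ij}^2$, so that $\sum r_i=1$ and $\sum\rho_j\le1$. A ratio with denominator $r_i=0$ or $\rho_j=0$ is read as zero. The Euclidean norm of a row of a matrix is at most the operator norm. Together with (B) and Lemma 3.3, this gives
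$$\max_ir_i+\max_j\rho_j\to0,\qquad\sum_i\max_jA_{ij}^2\le\Delta_n,\qquad\|A^\top A\|_F\le4\sqrt{2\Delta_n}.\tag{3.6}$$

**Lemma 3.5.** *Assume (A), let the estimator be admissible, and put $G_n=E(\tilde Q_n|\mathcal G)$. Then*
$$E\max_i\varepsilon_i^2U_i^2\to0,\qquad E|Q_n-G_n|+E|\tilde Q_n-G_n|\to0.$$

*Proof.* We treat together the two choices $\eta_i=U_i^2/r_i$ and $\eta_i=V_i/r_i$. For both, the families $\{\eta_i\}$ and $\{\varepsilon_i^2\eta_i\}$ are uniformly integrable. For the first choice this follows from Lemma 3.2, (A1) and (A3). For the second, $\eta_i$ is a convex combination of $1$ and the $\varepsilon_j^2$ with $j<i$, so (A1) and (A3) suffice. The first claim now follows from
$$E\max_ir_i\varepsilon_i^2\eta_i\le R\max_ir_i+\sup_{n,i}E(\varepsilon_i^2\eta_i-R)_+.$$

*Step 1.* For fixed $R$ we claim that
$$J:=\sum_ir_i(\varepsilon_i^2-v_i)(\eta_i\wedge R)\to0\quad\text{in }L^1.$$
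Form $\eta_i^L$ by deleting the terms with $j>i-L$ from $U_i$ or $V_i$. By (3.6), $\sum_{0<i-j<L}A_{ij}^2\le L\Delta_n$. The map $x\mapsto x^2\wedge R$ has Lipschitz constant $2\sqrt R$. Hence $\sum_ir_iE|\eta_i\wedge R-\eta_i^L\wedge R|$ is at most $C\sqrt{RL\Delta_n}$ for the first choice, by orthogonality and the Cauchy–Schwarz inequality. For the second choice it is at most $CL\Delta_n$. The claim follows from Lemma 3.4.

*Step 2.* Let $X=\sum_ir_i\varepsilon_i^2\eta_i$, which is $Q_n$ or $\tilde Q_n$, and let $X_T=\sum_ir_i(v_i\wedge T)\eta_i$. For all $R,T>0$,
$$X_T-X\le-J+T\sum_ir_i(\eta_i-R)_+,$$
$$X-X_T\le J+\sum_ir_i\varepsilon_i^2(\eta_i-R)_++R\sum_ir_i(v_i-T)_+.$$
Take expectations of positive parts. In the first inequality let $n\to\infty$ and then $R\to\infty$. In the second let $n\to\infty$, $T\to\infty$ and $R\to\infty$, in this order, noting that $\{v_i\}$ is uniformly integrable. We obtain
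$$\lim_{T\to\infty}\limsup_nE|X-X_T|=0.\tag{3.7}$$

*Step 3.* Fix $T$, and put $D=\operatorname{diag}(v_i\wedge T)$ and $B=A^\top DA$. These matrices are $\mathcal G$-measurable, and $0\le B\le TA^\top A$ as quadratic forms. Thus $B_{jj}\le T\rho_j$ and $\|B\|_F\le T\|A^\top A\|_F$. The two versions of $X_T$ are
$$\|D^{1/2}(c+A\varepsilon)\|^2\qquad\text{and}\qquad c^\top Dc+\sum_jB_{jj}\varepsilon_j^2.\tag{3.8}$$
Apply Lemma 3.4 with $w_j=\rho_j$ and $g_j=g_j^L=B_{jj}/\rho_j$. It shows that the second version differs by $o(1)$ in $L^1$ from the $\mathcal G$-measurable variable
$$G_{n,T}=c^\top Dc+\sum_jB_{jj}v_j.$$

The difference between the two versions is
$$F(\varepsilon)=2\sum_l\varepsilon_l\Big((A^\top Dc)_l+\sum_{j<l}B_{jl}\varepsilon_j\Big).$$
Use the splitting (3.4). Since $E\|A\varepsilon''\|^2=\sum_j\rho_jE(\varepsilon_j'')^2$, the Cauchy–Schwarz inequality applied to each expression in (3.8) gives
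$$E|F(\varepsilon)-F(\varepsilon')|\le CT\sup_{n,j}\|\varepsilon_j''\|_2,$$
with $C$ independent of $M$. The coefficients of $F$ are $\mathcal G$-measurable and $|\varepsilon_l'|\le2M$. Two uses of martingale orthogonality therefore give
$$EF(\varepsilon')^2\le C_ME\big(\|A^\top Dc\|^2+\|B\|_F^2\big)\le C_MT^2\big(\|A^\top A\|_F+\|A^\top A\|_F^2\big)\to0.$$
Letting $n\to\infty$ and then $M\to\infty$, we get $E|F(\varepsilon)|\to0$.

Combining this with (3.7),
$$\lim_{T\to\infty}\limsup_n\big(E|Q_n-G_{n,T}|+E|\tilde Q_n-G_{n,T}|\big)=0.$$
Since $E|G_n-G_{n,T}|\le E|\tilde Q_n-G_{n,T}|$, the lemma follows. □

To pass from $S_n$ to $s_n$, define
$$\omega(\delta)=\sup E\Big|\sum_{i=1}^nw_i(\varepsilon_i^2-\sigma_i^2)\Big|,$$
where the supremum is over all $n$ and all nonrandom $w_i\in[0,\delta]$ with $\sum_iw_i\le1$. The property $\omega(0+)=0$ is a law of large numbers of the kind studied by Blum and Hanson [4].

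**Lemma 3.6.** *Assume (A) and $\omega(0+)=0$. For an admissible estimator, $E|S_n^2-s_n^2|=o(t_n^2)$.*

*Proof.* Let $\eta_i=V_i/r_i$ and $\bar\eta_i=E\eta_i\le C$. By (3.6), the indices $i$ with $\max_jA_{ij}^2>\delta r_i$ have total weight $\sum r_i$ at most $\Delta_n/\delta$. Hence
$$\sum_ir_iE|\eta_i-\bar\eta_i|\le\omega(\delta)+C\Delta_n/\delta$$
for every $\delta>0$, and the left side tends to zero.

Let $\tau$ be independent of the errors, with $\mathbb P(\tau=i)=r_i$. Then $\varepsilon_\tau^2|\eta_\tau-\bar\eta_\tau|$ tends to zero in probability and is uniformly integrable. Its mean therefore tends to zero, so $\tilde Q_n-\sum_ir_i\bar\eta_i\varepsilon_i^2\to0$ in $L^1$. Finally,
$$E\Big|\sum_ir_i\bar\eta_i(\varepsilon_i^2-\sigma_i^2)\Big|\le C\omega(\max_ir_i)\to0,\qquad\sum_ir_i\bar\eta_i\sigma_i^2=\frac{s_n^2}{4t_n^2}.\qquad\square$$

Under (S), condition (A1) is immediate, (A2) follows from stationarity and reverse martingale convergence, and $s_n\asymp t_n$. For a finitely supported vector $a=(a_j)_{j\ge1}$, write $\xi_a=\sum_ja_j\varepsilon_{-j}$. Let $\mathcal B_L$ be the set of such vectors with $\|a\|\le1$ and $a_j=0$ for $j<L$.

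**Lemma 3.7.** *Assume (S) and $E\varepsilon_0^2\varepsilon_j^2\to\sigma^4$ as $j\to\infty$. Then $\omega(0+)=0$. Moreover, for every bounded random variable $Z$,*
$$\lim_{L\to\infty}\sup_{a\in\mathcal B_L}|\operatorname{Cov}(Z,\xi_a^2)|=0.$$

*Proof.* Let $\chi_i=\varepsilon_i^2\wedge T$. Given $\beta>0$, choose $T$ so that $\sigma^2-E\chi_0<\beta$ and $\sigma^4-(E\chi_0)^2<\beta^2$. There is an $L$ such that, for $j\ge L$,
$$\operatorname{Cov}(\chi_0,\chi_j)\le E\varepsilon_0^2\varepsilon_j^2-(E\chi_0)^2\le\beta^2.$$
The weights in the definition of $\omega$ are nonnegative, so $\omega(\delta)\le2\beta+(\beta^2+2LT^2\delta)^{1/2}$. Thus $\omega(0+)=0$.

It follows that $\operatorname{Cov}(Z,\varepsilon_{-j}^2)\to0$ for every bounded $Z$. Otherwise infinitely many of these covariances would have the same sign and modulus at least some $\beta>0$. Averaging $N$ of them would give $\beta\le\|Z\|_\infty\omega(1/N)$ for all $N$.

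Put $Z_L=E(Z|\mathcal F_{-L})$ and $Z_\infty=E(Z|\mathcal G)$. For $a\in\mathcal B_L$, the martingale property gives
$$\operatorname{Cov}(Z,\xi_a^2)=E\big[(Z_L-Z_\infty)\xi_a^2\big]+\sum_{j\ge L}a_j^2\operatorname{Cov}(Z_\infty,\varepsilon_{-j}^2).$$
The second term tends to zero uniformly in $a$. So does the first, because $Z_L-Z_\infty$ is bounded and tends to zero a.s., while $\{\xi_a^2\}$ is uniformly integrable by Lemma 3.2. □

**Proof of Theorem 2.4.** (a) By the hypothesis and Lemma 3.5, $\lim_{\delta\downarrow0}\limsup_n\mathbb P(G_n\le\delta)=0$. Choose positive $\delta_n\to0$ with $E\max_i\varepsilon_i^2U_i^2=o(\delta_n)$. Since $G_n$ is $\mathcal G$-measurable, the variables
$$X_{n,i}=\varepsilon_iU_i/\sqrt{G_n+\delta_n}$$
are martingale differences, and $E\max_iX_{n,i}^2\to0$. By Lemma 3.5, both $Q_n/(G_n+\delta_n)$ and $\tilde Q_n/(G_n+\delta_n)$ tend to one in probability. As $(I_n-\mu_n)/S_n=\sum_i\varepsilon_iU_i/\tilde Q_n^{1/2}$, Proposition 3.1 gives (2.3).

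(b) Here $v_i=\sigma_i^2$. Inequality (3.5) with $g_i=g_i^L=1$ shows that $\omega(0+)=0$. Lemma 3.6 gives $S_n/s_n\to1$ in probability, so (a) applies and yields (2.2).

For the last assertion, (A3) follows from Lemma 3.2 with $p=4$. For $0<\delta<1$ we have $\tilde Q_n\ge\delta^2(1-N_\delta)$, where
$$N_\delta=\sum_ic_i^2\mathbf 1(\varepsilon_i^2<\delta)+\sum_{i,j}A_{ij}^2\mathbf 1(\varepsilon_i^2\wedge\varepsilon_j^2<\delta).$$
By Markov's inequality, $\mathbb P(\tilde Q_n\le\delta^2/2)\le2EN_\delta\le4\mathbb P(\varepsilon_0^2<\delta)$. This tends to zero with $\delta$. □

**Proof of Corollary 2.5.** Take $\mathcal F_i$ trivial for $i\le0$. Then (A2) holds with $v_i=\sigma_i^2$, and (A3) follows from Lemma 3.2 with $p=2$. Theorem 2.4(b) gives (2.2). The variables $\varepsilon_i^2-\sigma_i^2$ are martingale differences. Under the additional assumptions, (3.1) and (3.2) give
$$E|\mu_n-EI_n|^{p/2}\le C\sum_ik_{i,i}^{p/2}=o(s_n^{p/2}),$$
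and (2.1) follows. □

**Proof of Theorem 2.3.** Put $q(a)=E\varepsilon_0^2\xi_a^2\in[0,\infty]$. When all $E\varepsilon_0^2\varepsilon_{-j}^2$, $j\ge1$, are finite, we have $q(a)=\sigma^4\|a\|^2+a^\top\Gamma a$, and
$$\Gamma\text{ is compact}\iff\gamma_L:=\sup_{a\in\mathcal B_L}|a^\top\Gamma a|\to0.\tag{3.9}$$
Indeed, $\sqrt q$ is a seminorm that is finite on coordinate vectors, so $\Gamma$ is bounded as soon as one $\gamma_L$ is finite. Setting the first $L-1$ rows and columns to zero then changes $\Gamma$ by an operator of finite rank and leaves an operator of norm $\gamma_L$. Conversely, these norms tend to zero for a compact operator.

*(b) implies (a).* By (3.9), $\Gamma_{jj}\to0$, so Lemma 3.7 applies. In view of Lemma 3.6 and Theorem 2.4(a), only (A3) needs proof. We have
$$E(\varepsilon_0^2-R)_+\xi_a^2=\sigma^2\|a\|^2E(\varepsilon_0^2-R)_++a^\top\Gamma a-\operatorname{Cov}(\varepsilon_0^2\wedge R,\xi_a^2).$$
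Given $\beta>0$, choose first $R$ and then $L$ so that this is at most $\beta$ on $\mathcal B_L$. For $a\in\mathcal B_1$, let $a'$ be its restriction to $j\ge L$. Then
$$\varepsilon_0^2\xi_a^2\le2\varepsilon_0^2\sum_{1\le j<L}\varepsilon_{-j}^2+2R\xi_{a'}^2+2(\varepsilon_0^2-R)_+\xi_{a'}^2.$$
The first term is a fixed integrable variable. The second ranges over a uniformly integrable family, and the third has mean at most $2\beta$. This proves (A3).

*(a) implies (b).* Let $f=0$ and fix $0<\kappa\le1/100$. There are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and all weights with $\Delta_n\le\delta$, the law of $(I_n-\mu_n)/s_n$ is within Kolmogorov distance $\kappa$ of $N(0,1)$. Otherwise we could select violating weights along a subsequence on which $\Delta_n\to0$. Using local weights for the remaining $n$ would then contradict (a).

Let $a$ be a unit vector supported in $\{1,\dots,m\}$ with $\max_ja_j^2<\delta$, and let $\theta_i\in\{-1,1\}$. For $j<i$ set
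$$k_{i,j}=k_{j,i}=\mathbf 1(i>m)\,\theta_ia_{i-j}.$$
With a sufficiently large diagonal this matrix is positive definite, so it is the Gram matrix of some weights in $L^2[0,1]$. Here $u_n=n-m$ and $\lambda_n\le2\sum_j|a_j|$. Thus $\Delta_n\le\delta$ for large $n$, uniformly in the signs, and
$$\frac{I_n-\mu_n}{s_n}=\frac1{\sigma^2\sqrt{n-m}}\sum_{i=m+1}^n\theta_iX_i,\qquad X_i=\varepsilon_i\sum_{j=1}^ma_j\varepsilon_{i-j}.\tag{3.10}$$

For every choice of signs, (3.10) exceeds $3$ in modulus with probability less than $1/40$. The same is then true for independent symmetric signs, chosen independently of the errors. If $q(a)=EX_0^2$ were infinite, the ergodic theorem would give $n^{-1}\sum_iX_i^2\to\infty$ a.s., which contradicts (3.3). So $q(a)<\infty$.

Now take all $\theta_i=1$. By the central limit theorem for square integrable stationary ergodic martingale differences [3], (3.10) converges in law to $N(0,q(a)/\sigma^4)$. This law is within distance $\kappa$ of $N(0,1)$. Since $\kappa$ can be arbitrarily small, for each $\beta>0$ there is $\delta>0$ such that
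$$|q(a)-\sigma^4|\le\beta\quad\text{for all finitely supported unit vectors with }\max_ja_j^2<\delta.\tag{3.11}$$

Each coordinate vector is a multiple of the difference of two such vectors. Hence $\varepsilon_0\varepsilon_{-j}\in L^2$ for all $j\ge1$. Suppose that $\gamma_L\not\to0$. Then there are $\beta>0$ and unit vectors $a^{(1)},a^{(2)},\dots$ with disjoint finite supports such that the numbers $q(a^{(k)})-\sigma^4$ are all greater than $\beta$ or all less than $-\beta$. Take $\delta$ from (3.11) and $N>1/\delta$. Every vector $N^{-1/2}\sum_{k\le N}\pm a^{(k)}$ satisfies (3.11). But the average of $q$ over these $2^N$ vectors is $N^{-1}\sum_{k\le N}q(a^{(k)})$, a contradiction. By (3.9), $\Gamma$ is compact.

*The case $E\varepsilon_0^4<\infty$.* Compactness gives $\Gamma_{jj}=\operatorname{Cov}(\varepsilon_0^2,\varepsilon_j^2)\to0$. Conversely, suppose that these covariances tend to zero. By (3.2) and the Cauchy–Schwarz inequality,
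$$\gamma_L\le\sup_{a\in\mathcal B_L}|\operatorname{Cov}(\varepsilon_0^2\wedge R,\xi_a^2)|+C\|(\varepsilon_0^2-R)_+\|_2.$$
Let $L\to\infty$, using Lemma 3.7, and then $R\to\infty$. Now (3.9) applies. □

**Proof of Theorem 2.2.** Write $X_i=\varepsilon_i^2-\sigma^2$.

*(c) implies (a).* The covariances of $(X_i)$ tend to zero by the Riemann–Lebesgue lemma, so (2.2) holds by Theorem 2.3. The bound on the spectral density gives $E(\sum_ik_{i,i}X_i)^2\le C\sum_ik_{i,i}^2=o(s_n^2)$. With (3.1), this proves (2.1).

*(a) implies (b).* This is Remark 2.1.

*(b) implies (c).* We first extract a bound in probability for weighted sums of the $X_i$. We then turn it into a moment bound by adding translates with random signs, a device borrowed from Stein's continuity principle [17].

*Step 1.* Let $m=m_n\to\infty$ be integers with $m=o(n)$, and let $\theta_i=\theta_{n,i}\in[0,1]$. Split $\{1,\dots,n\}$ into consecutive blocks $B$ with $m\le|B|\le2m$, and put $J_B=\bigcup_{i\in B}((i-1)/n,i/n]$. For $i\in B$, let $\phi_i$ be distinct Rademacher functions rescaled to $J_B$. They take the values $\pm1$, have integral zero and are orthogonal. Define
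$$W_i=\frac{\mathbf 1_{J_B}}{|B|}\Big(1+\sqrt{\frac{\theta_i|B|}{2m}}\,\phi_i\Big),\qquad i\in B.$$
These weights are nonnegative, and $\int(\sum_iW_i-1)^2dx\le1/(2m)$. They are local with $h=m/n$. We have $k_{i,j}=0$ for indices in different blocks, and
$$k_{i,j}=\frac1{n|B|}+\frac{\theta_i}{2mn}\mathbf 1(i=j),\qquad i,j\in B.\tag{3.12}$$

For $f=0$, the norming $s_n\asymp(nm)^{-1/2}$ does not depend on the $\theta_i$. Apply (b) to these weights and to the weights with all $\theta_i=0$. Subtracting the two statistics gives
$$\sum_{i=1}^n\theta_iX_i=O_{\mathbb P}(\sqrt{nm}).\tag{3.13}$$
Taking positive and negative parts extends (3.13) to $\theta_i\in[-1,1]$.

*Step 2.* There are $R$ and $n_0$ such that
$$\mathbb P\Big(\Big|\sum_{i=1}^n\theta_iX_i\Big|>R\sqrt n\Big)\le\frac1{10}\qquad\text{for all }n\ge n_0,\ \theta\in[-1,1]^n.\tag{3.14}$$
If not, there are increasing integers $n_k\ge k^2$ and coefficients that violate this inequality with $R=k$ and $n=n_k$. The choice $m_n=k$ for $n_k\le n<n_{k+1}$ then contradicts (3.13).

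*Step 3.* Fix $\ell\ge1$ and $a\in[-1,1]^\ell$, and put $Z_t=\sum_{j=1}^\ell a_jX_{t+j}$. For $N\ge1$ let $n=\ell(N\ell+1)$ and
$$\mathcal T_N=\{r+k\ell:\ 0\le r<\ell,\ rN\le k<(r+1)N\}.$$
The intervals $\{t+1,\dots,t+\ell\}$, $t\in\mathcal T_N$, are disjoint subsets of $\{1,\dots,n\}$. Hence (3.14) applies to $\sum_{t\in\mathcal T_N}\pm Z_t$ for every choice of signs.

Fix $M>0$. By Birkhoff's theorem for the $\ell$-th power of the shift, the averages $K^{-1}\sum_{0\le k<K}(Z_{r+k\ell}^2\wedge M)$ converge a.s. to a limit $\psi_r$. The averages over $rN\le k<(r+1)N$ have the same limit. Ergodicity of the shift itself gives $\ell^{-1}\sum_r\psi_r=E(Z_0^2\wedge M)$. Since $n\sim N\ell^2$, letting $M\to\infty$ yields
$$\liminf_{N\to\infty}\frac1n\sum_{t\in\mathcal T_N}Z_t^2\ge\frac{EZ_0^2}\ell\quad\text{a.s.},$$
where the right side may be infinite.

Choose the signs at random, independently of the errors. If $EZ_0^2>4R^2\ell$, then (3.3) shows that the probability of $|\sum_t\pm Z_t|>R\sqrt n$ has lower limit at least $3/16$. This contradicts (3.14). Therefore
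$$E\Big(\sum_{j=1}^\ell a_jX_j\Big)^2\le4R^2\ell\qquad\text{for all }\ell\ge1,\ a\in[-1,1]^\ell.$$

The case $\ell=1$ gives $E\varepsilon_0^4<\infty$. Taking $a_j=\cos jx$ and $a_j=\sin jx$ gives
$$\frac1\ell E\Big|\sum_{j=1}^\ell X_je^{\mathrm ijx}\Big|^2\le8R^2\qquad\text{for all }\ell\text{ and }x.$$
Up to the factor $2\pi$, the left side is the Fejér mean of the spectral measure of $(X_i)$. The measures with these densities converge weakly on the circle to the spectral measure (see [5, Section 4.3]). That measure therefore has a bounded density. □
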